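# Distributed Learning by Averaging: Models or Gram Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** In divide-and-conquer kernel regression with random features, every machine sends one short vector and a server averages the vectors. The optimal learning rate survives only up to a certain number of partitions. We ask whether a different vector, decoded in a different way, can lift this limit. Up to a factor $N^{o(1)}$, we determine the minimax risk over all one-round averaging schemes whose guarantee persists when machines are added. The answer is a function of the number of labels $N$, the number of partitions, the amount of unlabeled data and the message length. One of two schemes is always optimal: averaging local ridge estimators, or averaging full Gram matrices. At a critical number of partitions, the message length needed for the optimal rate jumps from the effective dimension to its square. We also show that the same threshold limits short messages in every exact secure-aggregation protocol with output in the RKHS.

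## 1 Introduction

Large-scale kernel methods trade accuracy against resources. Divide-and-conquer splits the sample among $m$ machines and averages their estimators [2]. Random features turn each estimator into a vector of $M$ numbers [3]. Li, Liu and Wang [1] combined the two and proved that the minimax rate [4] is preserved when $m$ is small enough and $M$ is large enough. They then used unlabeled data to increase $m$, and data-dependent features to decrease $M$.

This leaves open how far $m$ and $M$ can be pushed together. A main attraction of the method is that the server needs only the *average* of the messages, which is what all-reduce and secure aggregation [5] deliver. Many other messages could be averaged, such as debiased estimators, weighted estimators together with their weights, or sketches of local moments. Averaging full Gram matrices removes the limit on $m$, but squares the message length. One might expect a gradual tradeoff between these extremes.

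In this paper we prove that there is none. Let $r$ and $\gamma$ be the usual regularity and capacity exponents, and let $N^*$ count labeled and unlabeled inputs together. Put
$$\lambda_0=N^{-\frac1{2r+\gamma}},\qquad M_0=\lambda_0^{-\gamma},\qquad m_0=N^*\lambda_0 .$$
Below $m_0$ partitions, about $M_0$ numbers per machine give the optimal rate. Polynomially above $m_0$, about $M_0^2$ numbers are necessary, whatever the machines and the server compute.

**Table 1.** Resources for the rate $N^{-2r/(2r+\gamma)}$, up to factors $N^{o(1)}$.

| Result | Partitions $m$ | Message length | Type |
|---|---|---|---|
| [1, Theorem 1] | $\le N^{\frac{2r-1}{2r+\gamma}}$ | $N^{\frac{(2r-1)\gamma+1}{2r+\gamma}}$ | sufficient |
| [1, Theorem 3], best case | $\le\min\{N^{\frac{2r+2\gamma-1}{2r+\gamma}},\,m_0/M_0\}$ | $N^{\frac{2r+\gamma-1}{2r+\gamma}}$ | sufficient |
| [6, 7], with $N^*=N$ | $\le m_0$ | a kernel expansion | sufficient |
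| Corollary 1 | $\le m_0$ | $M_0$ | necessary and sufficient |
| Corollary 1 | $\ge N^\delta m_0$, any fixed $\delta>0$ | $M_0^2$ | necessary and sufficient |
| Theorem 3, exact sums | $\ge m_0$ | $M_0\min\{M_0,\,m/m_0\}$ | necessary |

**Related works and comparison.** Sufficient conditions on $m$ were obtained in [1, 2, 6, 7, 8]. Our upper bounds adapt those arguments, and the contribution of this paper lies in the lower bounds. The limits on $m$ in [9] concern a particular averaged estimator. The communication lower bounds in [10, 11] concern known designs, where no Gram matrix has to be learned.

Quadratic lower bounds for least squares are known in streaming and two-party models [12, 13]. There, different parts of the problem are handed to different parties. Here all machines sample the same distribution, so every machine sees something of every part. Averaging a function of a single example is the setting of compressive learning [14]; we allow any function of a whole local sample.

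Our proofs use two earlier ideas. Chains of linear equations are standard hard instances in distributed optimization [13]. Decoding a large grid of instances from a small table of messages comes from lower bounds for simultaneous messages [15, 16]. The new step is a regression problem on which *every* averaged statistic almost has the structure that this counting argument needs.

## 2 Distributed Learning by Averaging

### 2.1 Kernel Regression

Let $K(x,x')=\langle\phi(x),\phi(x')\rangle$ be a measurable kernel with separable RKHS $\mathcal H$. Examples $(x,y)$ follow a law $\rho$ with marginal $\rho_X$ and regression function $f_\rho$. The excess risk of $f$ is $\|f-f_\rho\|_\rho^2$, the squared distance in $L^2(\rho_X)$. Let $S:\mathcal H\to L^2(\rho_X)$ be the inclusion, $\Sigma=S^*S$ the covariance operator and $L=SS^*$ the integral operator.

Machine $j$ holds a dataset $D_j$ of $n^*$ inputs, of which $n$ are labeled. All examples are independent. We write $N=mn$ and $N^*=mn^*$.

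### 2.2 Averaging Models and Averaging Gram Matrices

Given shared features $\Phi:\mathcal X\to\mathbb R^p$, machine $j$ forms
$$\widehat C_j=\frac1{n^*}\sum_{\text{all inputs}}\Phi(x)\Phi(x)^\top,\qquad \widehat b_j=\frac1n\sum_{\text{labeled}}y\,\Phi(x).$$
The two basic estimators are $\Phi(\cdot)^\top w$ with
$$w_{\rm model}=\frac1m\sum_j(\widehat C_j+\lambda I)^{-1}\widehat b_j,\qquad w_{\rm Gram}=\Big(\frac1m\sum_j\widehat C_j+\lambda I\Big)^{-1}\frac1m\sum_j\widehat b_j. \tag{1}$$
The first is the semi-supervised estimator of [1, 8] and uses $p$ numbers per machine. The second uses at most $p^2+p$.

### 2.3 General Averaging Schemes

Fix a precision exponent $b\ge4$, as large as desired, and put $\beta=N^{-b}$.

**Definition 1 (Averaging scheme).** A scheme of length $M$ consists of an encoder, which maps a local dataset to $[-1,1]^M$, and a decoder. When $m'$ machines take part, the decoder receives
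$$\frac1{m'}\sum_{j=1}^{m'}\operatorname{enc}(D_j)+U,\qquad U\sim\operatorname{Unif}[-\beta,\beta]^M,$$
and returns a function $\widehat f$. Both maps are arbitrary measurable maps, and may use private randomness and a shared seed. The decoder may know $m'$. The *risk* of the scheme is
$$\sup_{m'\ge m}\mathbb E\|\widehat f-f_\rho\|_\rho^2 .$$

The independent noise $U$ models dithered rounding to $\mathcal O(\log N)$ bits. The supremum requires the guarantee to remain valid when further machines join. The output need not belong to $\mathcal H$.

## 3 Main Results

We first give the minimax risk of averaging schemes. We then remove the need for adapted features when $r=1/2$. Finally, we consider exact sums over a fixed number of machines. All proofs are in the supplementary part.

Throughout, $r\in[1/2,1]$, $\gamma\in(0,1]$ and $Q,R,F>0$ are fixed. Constants may depend on these and on $b$.

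**Assumption 1 (Boundedness).** $K(x,x)\le1$ and $|y|\le1$.

**Assumption 2 (Capacity).** $\mathcal N(\lambda):=\operatorname{Tr}\big(L(L+\lambda I)^{-1}\big)\le Q^2\lambda^{-\gamma}$ for all $\lambda>0$.

**Assumption 3 (Regularity).** $f_\rho=L^rg$ with $\|g\|_\rho\le R$.

**Assumption 4 (Compatibility).** The scheme is given an orthonormal basis of $\mathcal H$. The projection $P_p$ onto its first $p$ elements satisfies $\|S(I-P_p)\|^2\le Fp^{-1/\gamma}$ for all $p\ge1$.

Assumption 4 supplies good features free of charge, much as [1, Section 3.3] does. It holds, for example, when $\rho_X$ has bounded density with respect to a known measure whose integral operator has eigenvalues $\mathcal O(j^{-1/\gamma})$. Including it makes the lower bounds stronger.

### 3.1 General Result with Fast Rates

For a given kernel and basis, consider the least worst-case risk of a scheme of length $M$ over the laws satisfying Assumptions 1–4. Let $\mathcal R$ be the supremum of this quantity over kernels and bases.

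**Theorem 1.** *Let*
$$\Delta=N^{-\frac{2r}{2r+\gamma}}+M^{-\frac{2r}{\gamma}}+\min\Big\{\Big(\frac m{N^*}\Big)^{2r},\ M^{-\frac r\gamma}\Big\}.$$
*For every $\delta>0$ and all sufficiently large $N$, uniformly in $m,n^*,M$,*
$$N^{-\delta}\Delta\ \le\ \mathcal R\ \le\ C\,\Delta\log^2N .$$
*The upper bound is attained by one of the two estimators in (1).*

The first term is the statistical error, and the second is the cost of describing a predictor. The third is the price of averaging: one either accepts the bias of a single machine or pays for a Gram matrix.

**Corollary 1 (The jump in message length).**

1. *If $m\le m_0/(100\log N)$, length $\mathcal O(M_0)$ suffices for risk $\mathcal O(N^{-2r/(2r+\gamma)})$. For every $m$, length $\mathcal O(M_0^2)$ suffices.*
2. *Risk $N^{-2r/(2r+\gamma)+o(1)}$ always requires $M\ge M_0N^{-o(1)}$. If $m\ge N^\delta m_0$ for a fixed $\delta>0$, it requires $M\ge M_0^2N^{-o(1)}$.*

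**Remark 1.** Take the worst case $r=1/2$, $\gamma=1$, without unlabeled data. Nearly $\sqrt N$ machines can each send $\sqrt N$ numbers. With $N^{0.51}$ machines, each must send $N^{1-o(1)}$ numbers.

**Remark 2.** The lower bound in Theorem 1 uses $K(x,x')=\langle x,x'\rangle/d$ on $[-1,1]^d$, with $d$ polynomial in $N$. This kernel has the bounded random features $\psi(x,\omega)=x_\omega$, as required in [1]. The third term of $\Delta$ appears even for well-specified, noiseless labels and arbitrarily many machines.

### 3.2 Data-independent Random Features

**Theorem 2.** *For $r=1/2$, Theorem 1 remains true without Assumption 4, with $\log^2N$ replaced by a fixed power of $\log N$. The upper bound is attained by (1) with random features drawn independently of $\rho$.*

Thus, for targets in the RKHS, the standard assumptions alone give
$$\mathcal R=N^{\pm o(1)}\Big(N^{-\frac1{1+\gamma}}+M^{-\frac1\gamma}+\min\big\{m/N^*,\ M^{-\frac1{2\gamma}}\big\}\Big).$$

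### 3.3 Exact Sums over a Fixed Number of Machines

Secure aggregation computes an exact sum in a finite group. A protocol tailored to one value of $m$ could exploit this, for instance by reserving some coordinates for particular machines.

**Definition 2 (Additive protocol).** A $B$-bit additive protocol uses an abelian group of order at most $2^B$, where $B\ge1$. Each of exactly $m$ machines maps its data to a group element, using its own encoder. The server sees the exact sum and returns $\widehat f\in\mathcal H$. Shared and private randomness are allowed.

**Theorem 3.** *For every $\delta>0$, all sufficiently large $N$ and all $m,n^*,B$, there are a kernel and a basis for which every $B$-bit additive protocol has worst-case risk, under Assumptions 1–4, at least*
$$N^{-\delta}\Big(N^{-\frac{2r}{2r+\gamma}}+B^{-\frac{2r}\gamma}+\min\big\{(n^*B)^{-\frac{2r}{1+\gamma}},\ B^{-\frac r\gamma}\big\}\Big).$$
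*In particular, the optimal rate requires $B\ge N^{-o(1)}M_0\min\{M_0,\ m/m_0\}$.*

After rounding, both estimators in (1) are additive protocols with $\mathcal O(\log N)$ bits per coordinate. So $m_0$ is also the threshold for additive protocols with $M_0N^{o(1)}$ bits. For $m\ge m_0M_0$, summing Gram matrices is optimal among them. For $m_0<m<m_0M_0$, Theorem 3 does not determine the optimal length.

## 4 Sketch of Proof

The third term of $\Delta$ comes from the following regression problem. Let $A=(A_1,\dots,A_T)$ be independent $p\times p$ matrices with independent $\mathsf N(0,1/p)$ entries. To generate an example, draw independent $g_0,\dots,g_T\sim\mathsf N(0,I_p)$ and set
$$z_t=g_t-A_{t+1}^\top g_{t+1}\quad(0\le t<T),\qquad z_T=g_T,\qquad u=\langle e_1,g_0\rangle. \tag{2}$$
The input is $z=(z_0,\dots,z_T)$ and the label is $u$. Put $v_0=e_1$ and $v_t=A_tv_{t-1}$. A telescoping sum gives
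$$u=\sum_{t=0}^T\langle v_t,z_t\rangle. \tag{3}$$
The covariance of $z$ links only neighboring blocks, whereas the regression vector contains the whole product $A_T\cdots A_1e_1$.

**Proposition 1.** *Fix $\eta\in(0,1)$ and $b'>0$. There are $T$ and $c>0$ such that the following holds for all large $p$. Let $h\le p^{1-\eta}$, $M\le p^{2-\eta}$ and $\beta\ge p^{-b'}$. Let $\mu(A)$ be the expectation, given $A$, of any randomized $[-1,1]^M$-valued statistic of $h$ examples from (2). For a fresh example $(z,u)$, every predictor $\widehat u$ based on $\mu(A)+U$ and $z$ satisfies*
$$\mathbb E\min\{1,(\widehat u-u)^2\}\ge c .$$

The proof has three steps.

1. A machine observes each $A_t$ only on an independent random subspace of dimension $h$. The part of $\mu$ involving $k$ matrices jointly therefore has size at most $(h/p)^{k/2}$. At polynomial precision, $\mu$ is a sum of functions of boundedly many matrices.
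2. Draw $q$ copies of each of $A_1,\dots,A_{T-1}$, with $q^{T-1}\asymp p$. A table of only $\mathcal O(Mq^k)$ numbers determines the messages for all combinations of copies.
3. Accurate predictions for all combinations would reveal $A_T$ in order $p$ directions, which takes order $p^2$ bits. Hence $Mq^k\log p\gtrsim p^2$. A long chain makes $q^k$ an arbitrarily small power of $p$.

For Theorem 3 we make the links of the chain rare, so that the structure in step 1 holds exactly in the group.

## 5 Conclusion

Among averaging schemes, the limit on the number of partitions cannot be removed by better local algorithms or better decoding. Passing it squares the message length. Three questions remain: (a) the optimal length of exact additive protocols for $m_0<m<m_0M_0$; (b) the exact tradeoff for $r>1/2$ without adapted features, where our lower bounds still apply; and (c) the effect of a bounded number of further rounds.

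# Supplementary Materials

## A Preliminary Definitions

Entropy $\mathsf H$ and mutual information $\mathsf I$ are in nats. The lower bounds are proved for a prior on $\rho$ and for each value of the shared seed, so in those proofs the seed is fixed. We use five standard facts.

**(F1) Hoeffding decomposition [17].** A square-integrable function $f$ of independent variables $X_1,\dots,X_T$ is the orthogonal sum of the functions
$$f_I=\sum_{I'\subseteq I}(-1)^{|I\setminus I'|}\,\mathbb E[f\mid X_{I'}],\qquad I\subseteq[T].$$
Each $f_I$ depends only on $X_I$, is centered in each of these variables, and satisfies $|f_I|\le2^{|I|}\sup|f|$.

**(F2) Gaussian matrices [18].** Let $G$ be $p\times j$, $j\le p$, with independent $\mathsf N(0,1/p)$ entries. Each of the bounds $s_{\max}(G)\le1+\sqrt{j/p}+x$ and $s_{\min}(G)\ge1-\sqrt{j/p}-x$ fails with probability at most $e^{-px^2/2}$.

**(F3) Matrix Chernoff bound [19].** Let $X_1,\dots,X_k$ be independent $p\times p$ matrices with $0\preceq X_i\preceq\kappa I$ and mean $I$. Their average is $\succeq I/2$ except with probability $pe^{-k/(8\kappa)}$.

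**(F4) Gaussian covariances [20].** Let $\Gamma$ be the covariance of a centered Gaussian vector in a separable Hilbert space, with $\|\Gamma\|\le1$. For $x\ge1$ and $p\ge C(\operatorname{Tr}\Gamma+x)$, the empirical covariance of $p$ copies is within $1/2$ of $\Gamma$ in operator norm, except with probability $e^{-x}$.

**(F5) Rounding noise.** The laws of $v+U$ and $v'+U$ differ by at most $\|v-v'\|_1/(2\beta)$ in total variation. For random $v\in[-1,1]^M$ independent of $U$, we have $\mathsf I(v;v+U)\le M\log(1+1/\beta)$.

All hard instances use a linear kernel with $\phi(x)\in\mathbb R^d$ and $\|\phi(x)\|\le1$, together with the standard basis. They share the scaling
$$\ell=\log N,\qquad \nu=d^{-1/\gamma}\ell^{-2},\qquad \tau=\nu^{r-1/2}/\ell,\qquad\text{so that}\quad \nu\tau^2\ge d^{-2r/\gamma}\ell^{-6}. \tag{4}$$

**Lemma 1.** *Fix $c>0$. Suppose $c\nu I\preceq\Sigma\preceq\nu I$ and $f_\rho=\tau\langle v,\phi(\cdot)\rangle$ with $\|v\|\le1/c$. For large $N$, we have $|f_\rho|\le1$ and Assumptions 2–4 hold.*

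*Proof.* First, $|f_\rho|\le1/(c\ell)$. Next,
$$\mathcal N(\lambda)\le d\min\{1,\nu/\lambda\}\le d(\nu/\lambda)^\gamma=\ell^{-2\gamma}\lambda^{-\gamma}.$$
The function $g=\tau S\Sigma^{-r}v$ satisfies $L^rg=f_\rho$ and $\|g\|_\rho=\tau\|\Sigma^{1/2-r}v\|=\mathcal O(1/\ell)$. Finally, $\|S(I-P_j)\|^2\le\nu\le\ell^{-2}j^{-1/\gamma}$ for $j<d$, and this norm vanishes for $j\ge d$. ∎

## B Decomposition of the Averaged Message

**Lemma 2.** *In Proposition 1, let $\mu_{i,I}$ be the Hoeffding components of the coordinate $\mu_i(A_1,\dots,A_T)$. For every $k$,*
$$\mathbb E\Big(\mu_i-\sum_{|I|\le k}\mu_{i,I}\Big)^2\le(h/p)^k .$$

*Proof.* Let $G_t$ be the $p\times h$ matrix of the vectors $g_t$ behind the $h$ examples. Put $X_t=(G_t,A_t^\top G_t)$ for $1\le t\le T$. By (2), the examples are a function of $G_0,X_1,\dots,X_T$. The pairs $(A_t,X_t)$ are independent of each other and of $G_0$.

Integrating out $G_0$ and the private randomness gives a function $f(X_1,\dots,X_T)$ with $|f|\le1$ and
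$$\mu_i=(\mathcal K_1\otimes\dots\otimes\mathcal K_T)f,$$
where $\mathcal K_t:L^2(X_t)\to L^2(A_t)$ is conditional expectation. This operator preserves constants and maps centered functions to centered functions.

We claim that its squared norm on centered functions is at most $h/p$. It suffices to bound the adjoint, so let $\varphi(A_t)$ be centered. Conditioning on $X_t$ reveals $A_t^\top$ on a uniformly random $h$-dimensional subspace independent of $A_t$. Generate this subspace by choosing a uniformly random orthonormal basis $o_1,\dots,o_p$, and then a uniformly random $h$-subset $E$ of it.

Given the basis, the vectors $A_t^\top o_j$ are independent. Decomposing $\varphi$ with respect to them gives
$$\mathbb E_E\big\|\mathbb E[\varphi\mid A_t^\top o_j,\ j\in E]\big\|^2=\sum_{E'\ne\emptyset}\mathbb P(E'\subseteq E)\,\|\varphi_{E'}\|^2\le\frac hp\|\varphi\|^2 .$$
Averaging over the basis proves the claim.

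It follows that $\mu_{i,I}=(\bigotimes_t\mathcal K_t)f_I$ and $\|\mu_{i,I}\|^2\le(h/p)^{|I|}\|f_I\|^2$. Sum over $|I|>k$. ∎

## C Bounds on the Terms

### C.1 The Price of Averaging

**Lemma 3.** *Let $Y\in\mathbb R^J$ be Gaussian with covariance $\succeq s^2I$, where $0<s\le1$. For any random vector $\widehat Y$,*
$$\mathbb E\sum_{a=1}^J\min\{1,(\widehat Y_a-Y_a)^2\}\ge\frac{s^2}{50}\big(2J-\mathsf I(Y;\widehat Y)\big).$$

*Proof.* Let $\Lambda=50/s^2$ and denote the sum by $Z$. For $\xi\sim\mathsf N(0,1)$ and any real $x$,
$$\mathbb E\,e^{-\Lambda\min\{1,(s\xi-x)^2\}}\le e^{-\Lambda}+\frac1{s\sqrt{2\Lambda}}\le e^{-2}.$$
The vector $Y$ is distributed as $s$ times a standard Gaussian vector plus an independent vector. Hence $\mathbb Ee^{-\Lambda Z}\le e^{-2J}$ under the product of the laws of $Y$ and $\widehat Y$. The Donsker–Varadhan inequality gives $-\Lambda\,\mathbb EZ\le\mathsf I(Y;\widehat Y)-2J$ under their joint law. ∎

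**Proof of Proposition 1.** Set $k=\lceil2(b'+3)/\eta\rceil$ and $T=1+\lceil2k/\eta\rceil$. These do not depend on $p$.

*Step 1: truncation.* Round each $\mu_{i,I}$ with $|I|\le k$ to the nearest multiple of $p^{-b'-3}$. Call the resulting vectors $\widetilde\mu_I$, and let $\widetilde\mu$ be their sum. By Lemma 2,
$$\mathbb E\|\mu-\widetilde\mu\|_1\le M(1+2^T)p^{-b'-3}=\mathcal O(\beta/p).$$
By (F5), feeding the predictor $\widetilde\mu(A)+U$ instead of $\mu(A)+U$ changes its expected truncated loss by $\mathcal O(1/p)$. Let $\varepsilon$ be the expected truncated loss after this change. It suffices to bound $\varepsilon$ below by a constant.

*Step 2: a grid of instances.* Let $q=\lfloor(p/16)^{1/(T-1)}\rfloor$ and $J=q^{T-1}$. For large $p$ we have $p/32\le J\le p/16$. Draw independent copies $A_t^{(1)},\dots,A_t^{(q)}$ of $A_t$ for every $t<T$, and one copy $W$ of $A_T$. For $a\in[q]^{T-1}$ put
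$$A^a=(A_1^{(a_1)},\dots,A_{T-1}^{(a_{T-1})},W).$$
Each $A^a$ has the law of $A$. Let $v_t^a$ be its vectors in (3).

Let $\Theta$ be the table of the values $\widetilde\mu_I(A^a)$, $|I|\le k$. Such a value depends on $a$ only through the coordinates in $I$. So $\Theta$ consists of at most $2^Tq^kM$ numbers, each taking $p^{\mathcal O(1)}$ values. Since $q^k\le p^{\eta/2}$, the logarithm of the number of possible tables is at most
$$H=\mathcal O(p^{2-\eta/2}\log p)=o(pJ). \tag{5}$$
The table determines $\widetilde\mu(A^a)$ for every $a$.

*Step 3: the grid probes many directions.* Let $V_0=e_1$ and $V_t=[A_t^{(1)}V_{t-1},\dots,A_t^{(q)}V_{t-1}]$. The columns of $V_{T-1}$ are the $J$ vectors $v^a_{T-1}$. If $V_{t-1}=OR'$ is a thin QR factorization, then
$$V_t=[A_t^{(1)}O,\dots,A_t^{(q)}O]\,(I_q\otimes R').$$
Given $V_{t-1}$, the first factor is a $p\times q^t$ Gaussian matrix with $q^t\le p/16$. By (F2), its least singular value is at least $1/2$, except with probability $e^{-p/32}$. Therefore, with probability $1-o(1)$,
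$$s_{\min}(V_{T-1})\ge2^{-T}\qquad\text{and}\qquad\|A_t^{(j)}\|\le3\ \text{ for all }t<T,\ j\le q. \tag{6}$$
Condition on copies satisfying (6). The matrix $W$ is still Gaussian, and $\Theta$ is a function of $W$.

*Step 4: coupling the test points.* A nonlinear predictor could learn about $W$ from the test input itself. We therefore generate all $J$ test inputs from a single noisy observation of $W$. Let $g\sim\mathsf N(0,I_p)$ and $w=W^\top g$. Under $A^a$, a test input with $z_T=g$ satisfies
$$(z_0,\dots,z_{T-1})=\mathcal T_a(g_0,\dots,g_{T-1})-(0,\dots,0,w).$$
Here $I-\mathcal T_a$ has norm at most $3$, and its $T$-th power vanishes. Thus $\|\mathcal T_a^{-1}\|\le3^T$, and $\mathcal T_a\mathcal T_a^\top\succeq s_0^2I$ with $s_0=3^{-T}$.

Let $\widetilde w=w+s_0\xi$ with an independent $\xi\sim\mathsf N(0,I_p)$. We can then realize a test input for instance $a$ as
$$(z^a_0,\dots,z^a_{T-1})=\zeta_a-(0,\dots,0,\widetilde w),\qquad z_T^a=g.$$
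The vector $\zeta_a$ is centered Gaussian and independent of $(W,g,\xi)$. Its covariance is $\mathcal T_a\mathcal T_a^\top$ minus $s_0^2$ times the projection onto the last block.

By (3), the label of $z^a$ is $\sum_{t<T}\langle v_t^a,z_t^a\rangle+Y_a$, where $Y_a=\langle v^a_{T-1},w\rangle$. Define
$$\widehat Y_a=\widehat u\big(\widetilde\mu(A^a)+U,\ z^a\big)-\sum_{t<T}\langle v_t^a,z_t^a\rangle .$$
Then $\widehat Y_a-Y_a$ is exactly the prediction error on instance $a$. Moreover, $\widehat Y$ is a function of $(\Theta,g,\widetilde w)$ and of randomness independent of $(W,g,\xi)$.

*Step 5: information.* For any orthonormal basis $(o_j)$, the vectors $W^\top o_j$ are independent. Hence $\sum_j\mathsf I(W^\top o_j;\Theta)\le\mathsf H(\Theta)\le H$. The direction of $g$ is uniform and independent of $W$, so $\mathsf I(w;\Theta\mid g)\le H/p$. Data processing and the chain rule now give
$$\mathsf I(Y;\widehat Y\mid g,\widetilde w)\le\mathsf I(w;\Theta\mid g,\widetilde w)\le\mathsf I(w,\widetilde w;\Theta\mid g)=\mathsf I(w;\Theta\mid g)\le H/p .$$

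Given $(g,\widetilde w)$, the vector $w$ is Gaussian with covariance $(p/\|g\|^2+s_0^{-2})^{-1}I$. When $\|g\|^2\ge p/2$, this is $\succeq(s_0^2/3)I$. By (6), $Y=V_{T-1}^\top w$ then has conditional covariance $\succeq s^2I$, with $s^2=36^{-T}/3$.

Apply Lemma 3 conditionally on $(g,\widetilde w)$ and average. By (5), for large $p$,
$$\mathbb E\sum_a\min\{1,(\widehat Y_a-Y_a)^2\}\ge\frac{s^2}{50}\Big(2J\,\mathbb P(\|g\|^2\ge p/2)-\frac Hp\Big)\ge\frac{s^2J}{50}.$$
Without the conditioning on the copies, each summand has expectation $\varepsilon$. Since (6) has probability $1-o(1)$, we obtain $\varepsilon\ge(1-o(1))s^2/50$. ∎

### C.2 Statistical Error and Description Length

**Lemma 4.** *Let $H\ge1$. There is a linear kernel with the following property. If the server's observation carries at most $H$ nats about the data of $m$ machines, its worst-case risk is at least*
$$c\,\ell^{-6}\max\{N^{-2r/(2r+\gamma)},\,H^{-2r/\gamma}\}.$$

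*Proof.* Let $d$ be the least power of two that is at least $\min\{M_0,10H\}$. Use $\phi(x)=x/\sqrt d$ on $[-1,1]^d$. Give mass $\nu$ to each row $x_i$ of a Hadamard matrix, and the remaining mass to $(x,y)=(0,0)$. Then $\Sigma=\nu I$.

For uniform $\sigma\in\{\pm1\}^d$, let the label at $x_i$ be a sign with mean $\tau\sigma_i/\sqrt d$. Lemma 1 applies. Comparing with unbiased signs, the data carry at most $N\nu\tau^2\le Nd^{-2r/\gamma}\ell^{-2}$ nats about $\sigma$. By the choice of $d$, the server therefore has at most $d/10$ nats about $\sigma$.

The binary rate–distortion bound shows that the signs of $\widehat f(x_i)$ make at least $d/4$ errors in expectation. Each error costs at least $\nu\tau^2/d$. Now use (4). ∎

### C.3 The Ridge Estimators

For features $\Phi$, define $S_\Phi w=\Phi(\cdot)^\top w$, $C_\Phi=S_\Phi^*S_\Phi$ and $L_\Phi=S_\Phi S_\Phi^*$. Put
$$w_\lambda=(C_\Phi+\lambda I)^{-1}S_\Phi^*f_\rho,\qquad e=f_\rho-S_\Phi w_\lambda=\lambda(L_\Phi+\lambda I)^{-1}f_\rho .$$

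**Lemma 5.** *Suppose $\|\Phi\|^2\le2$, $p\le N$, $1/N\le\lambda\le1$ and $n^*\lambda\ge100\log N$. With any number $m'$ of machines,*
$$\mathbb E\|S_\Phi w_{\rm model}-f_\rho\|_\rho^2\le C\Big(\frac p{m'n}+\|e\|_\rho^2+\frac1N\Big).$$

*Proof.* Consider one machine, with estimator $\widehat w=(\widehat C+\lambda I)^{-1}\widehat b$. We may draw $n^*$ labeled examples and then retain the labels of a uniformly random $n$-subset. Given the inputs, $\widehat w$ has mean
$$\widetilde w=(\widehat C+\lambda I)^{-1}\frac1{n^*}\sum_if_\rho(x_i)\Phi(x_i).$$
The conditional covariance of $\widehat b$ is $\preceq2\widehat C/n$: sampling without replacement contributes at most $\widehat C/n$, and label noise at most $\widehat C/n^*$.

Apply (F3) to the whitened matrices $\Phi(x_i)\Phi(x_i)^\top+\lambda I$, with $\kappa=3/\lambda$. It gives $C_\Phi+\lambda I\preceq2(\widehat C+\lambda I)$, except with probability $N^{-3}$. The vectors $\widehat w,\widetilde w,w_\lambda$ have norm at most $\sqrt2N$, so the exceptional event contributes $\mathcal O(1/N)$ to each bound below.

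On the good event, the conditional variance is at most $\frac2n\operatorname{Tr}\big(C_\Phi(\widehat C+\lambda I)^{-1}\big)$. Hence
$$\mathbb E\|S_\Phi(\widehat w-\widetilde w)\|_\rho^2\le4p/n+\mathcal O(1/N).$$
Since $\lambda w_\lambda=\mathbb E[e\Phi]$, we have $\widetilde w-w_\lambda=(\widehat C+\lambda I)^{-1}\zeta$, where $\zeta=\frac1{n^*}\sum_ie(x_i)\Phi(x_i)-\mathbb E[e\Phi]$. Hence
$$\mathbb E\|S_\Phi(\widetilde w-w_\lambda)\|_\rho^2\le\frac2\lambda\cdot\frac{2\|e\|_\rho^2}{n^*}+\mathcal O(1/N)\le\|e\|_\rho^2+\mathcal O(1/N).$$
The differences $\widehat w_j-\widetilde w_j$ are independent and centered, so averaging divides the first bound by $m'$. By Jensen's inequality, averaging does not increase the second. ∎

## D Proofs of Main Results

**Proof of Theorem 1, upper bound.** Let $\Phi$ consist of the first $p$ basis functions, padded with zeros if necessary, and let $\lambda=p^{-1/\gamma}$. Assumption 4 gives $L_\Phi\preceq L\preceq L_\Phi+F\lambda I$. Operator monotonicity of $t\mapsto t^r$ yields $\|L^r-L_\Phi^r\|\le(F\lambda)^r$. Therefore $\|e\|_\rho\le(1+F^r)R\lambda^r$.

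For the two estimators take, respectively,
$$p=\Big\lfloor\min\Big\{M_0,\ M,\ \Big(\frac{n^*}{100\log N}\Big)^\gamma\Big\}\Big\rfloor,\qquad p=\big\lfloor\min\{M_0,\sqrt{M/2}\}\big\rfloor . \tag{7}$$
If $p=0$, output zero. Otherwise Lemma 5 bounds the risk by
$$C\big(p/N+p^{-2r/\gamma}\big)\qquad\text{for every }m'\ge m. \tag{8}$$
For $w_{\rm Gram}$, we apply the lemma to a single machine holding the pooled data. This is allowed because $N\lambda\ge N\lambda_0\ge100\log N$ for large $N$.

The messages $\lambda\widehat w_j/2$ and $(\widehat C_j,\widehat b_j)/2$ have entries in $[-1,1]$. An error of at most $\beta\le N^{-4}$ per entry changes either weight vector by $\mathcal O(p\beta/\lambda^2)=\mathcal O(1/N)$. The better of the two choices in (7) gives the claim.

**Proof of Theorem 1, lower bound.** Lemma 4 and (F5), with $m'=m$, give the first two terms of $\Delta$. Put $p_0=\max\{(n^*)^\gamma,\sqrt M\}$, so that the third term equals $p_0^{-2r/\gamma}$. We may assume that it exceeds the first term, and then $p_0\le M_0\le\sqrt N$.

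Fix $\eta\in(0,1/2)$ and let $p=\lceil p_0N^\eta\rceil$. For large $N$,
$$N^\eta\le p\le N,\qquad n^*\le p^{1/\gamma-\eta},\qquad M\le p^{2-\eta},\qquad\beta\ge p^{-b/\eta}.$$
Take $T$ and $c$ from Proposition 1 with $b'=b/\eta$. Let $d=(T+1)p$ and $\phi(x)=x/\sqrt d$ on $[-1,1]^d$.

*The hard laws.* Define $\rho_A$ as follows. An example is *active* with probability $\pi=d^{1-1/\gamma}/16$. An active example draws $(z,u)$ from (2) and equals
$$(x,y)=\Big(\frac z\ell,\ \frac{\tau u}{\ell\sqrt d}\Big)\,\mathbf 1\{\|z\|_\infty\le\ell\}.$$
All other examples equal $(0,0)$. By (3), $y=\tau\langle v,\phi(x)\rangle$ with $v=(v_0,\dots,v_T)$.

Call $A$ *good* if every $\|A_t\|\le3$. By (F2) this has probability $1-o(1)$. For good $A$, we have $\|v\|\le3^{T+1}$, and the covariance of $z$ lies between $9^{-T-1}I$ and $16I$. Thus
$$\mathbb P(\|z\|_\infty>\ell\mid A)\le2de^{-\ell^2/32}=o(1).$$
By Cauchy–Schwarz, truncation changes the second moment matrix of $z$ by $o(1)$ in operator norm. Since $16\pi/(d\ell^2)=\nu$, we get $c'\nu I\preceq\Sigma\preceq\nu I$. By Lemma 1, $\rho_A$ satisfies Assumptions 1–4.

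*Reduction to Proposition 1.* Extend the encoder by zero to datasets containing a label outside $[-1,1]$; these arise only for bad $A$. Let $h=\lfloor p^{1-\eta}\rfloor$. A machine has at most $p^{1-\eta}/16$ active examples in expectation, so it has more than $h$ with probability at most $2^{-h}$.

Modify the encoder to send zero in that case. The modified message is a randomized statistic of $h$ examples from (2): draw the pattern of active examples, fill it in, and erase the labels that the machine does not have. Let $\mu(A)$ be its mean.

Choose $m'\ge\max\{m,N^{2b+4}\}$. The average of the original messages differs from $\mu(A)$, in expected $\ell_1$ norm, by at most $M(2^{-h}+1/\sqrt{m'})=o(\beta)$. By (F5), we may replace the server's observation by $\mu(A)+U$ at a cost of $o(1)$ in total variation.

Set $\widehat u=\ell\sqrt d\,\widehat f(z/\ell)/\tau$ if $\|z\|_\infty\le\ell$, and $\widehat u=0$ otherwise. Proposition 1 gives
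$$\begin{aligned}\mathbb E\big[\|\widehat f-f_{\rho_A}\|_{\rho_A}^2\,\mathbf 1\{A\text{ good}\}\big]&\ge\frac{\nu\tau^2}{16}\,\mathbb E\big[\min\{1,(\widehat u-u)^2\}\,\mathbf 1\{A\text{ good},\ \|z\|_\infty\le\ell\}\big]\\&\ge\frac{\nu\tau^2}{16}\,(c-o(1)).\end{aligned}$$
By (4), this is at least a constant times $p_0^{-2r/\gamma}N^{-2\eta/\gamma}\ell^{-6}$. Taking $\eta<\gamma\delta/2$ completes the proof. ∎

**Proof of Corollary 1.** Part 1 follows from (7) and (8) with $p=\lfloor M_0\rfloor$. For part 2, the term $M^{-2r/\gamma}$ of $\Delta$ forces $M\ge M_0N^{-o(1)}$. If $m\ge N^\delta m_0$, then $(m/N^*)^{2r}\ge N^\delta\lambda_0^{2r}$. The third term then forces $M^{-r/\gamma}\le\lambda_0^{2r}N^{o(1)}$. ∎

**Proof of Theorem 2.** Removing an assumption preserves the lower bound. For the upper bound, choose $p$ by (7), and let $C_1\ge Q^{-2}$ be a large constant. If $p<C_1\log N$, output zero, which loses only a power of $\log N$. Otherwise set $\lambda=(C_1Q^2/p)^{1/\gamma}$, so that $p\ge C_1\mathcal N(\lambda)$.

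Let $\xi_1,\dots,\xi_p$ be shared independent centered Gaussian processes with covariance $K$. Define
$$\Phi_0=p^{-1/2}(\xi_1,\dots,\xi_p),\qquad\Phi=\Phi_0\,\mathbf 1\{\|\Phi_0\|^2\le2\}.$$
Applying (F4) to $(L+\lambda I)^{-1/2}\xi_i$ gives $L\preceq2L_{\Phi_0}+\lambda I$, except with probability $1/N$.

For each $x$, $\|\Phi_0(x)\|^2$ is distributed as $K(x,x)\chi_p^2/p$. Hence $\mathbb E\|S_{\Phi_0}-S_\Phi\|_{\rm HS}^2\le2e^{-p/16}$. By Markov's inequality, $L_{\Phi_0}\preceq2L_\Phi+2\lambda I$, except with probability $1/N$.

When both inequalities hold, $L\preceq5(L_\Phi+\lambda I)$, and so
$$\|e\|_\rho^2\le\lambda\|(L_\Phi+\lambda I)^{-1/2}L^{1/2}g\|_\rho^2\le5R^2\lambda .$$
In every case $\|e\|_\rho\le1$. Since $\lambda\ge p^{-1/\gamma}$, Lemma 5 applies as before. Averaging over the seed gives (8) with $r=1/2$. ∎

**Proof of Theorem 3.** Lemma 4 with $H=B$ gives the first two terms. The third is $\lambda_1^{2r}$, where
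$$\lambda_1=\min\{(n^*B)^{-1/(1+\gamma)},\ B^{-1/(2\gamma)}\}.$$
We may assume $\lambda_1>\max\{1/N,B^{-1/\gamma}\}$, since otherwise the first two terms dominate. This implies $(n^*)^\gamma<B$, and hence $n^*\lambda_1<1$.

*Parameters.* Fix $\eta\in(0,1/2)$ and set
$$k=\lceil1/\eta\rceil,\quad T=\lceil2k/\eta\rceil,\quad p=\lceil N^{3\eta}\lambda_1^{-\gamma}\rceil,\quad J_0=N^{2\eta}\min\{\lambda_1^{-\gamma},(n^*\lambda_1)^{-1}\}.$$
Let $q=\lfloor J_0^{1/T}\rfloor$, $J=q^T$ and $d=(T+1)J+p$. We have $N^{2\eta}\le J_0\le N^2$ and $\nu\le\lambda_1N^{-3\eta}$. For large $N$, it follows that
$$J_0/2\le J\le p,\qquad n^*J\nu\le N^{-\eta},\qquad 2^Tq^kB\le2^TN^\eta B\le pJ. \tag{9}$$

*The hard laws.* Index the coordinates of $\mathbb R^J$ by $\mathbb Z_q^T$, and let $\Pi_t$ be the permutation matrix that adds $1$ to the $t$-th index. Let $W$ be $p\times J$ with independent $\mathsf N(0,1/p)$ entries, and put $\overline W=W\,\mathbf 1\{\|W\|\le3\}$. For $a\in\mathbb Z_q^T$, consider the square system
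$$\theta_0=\tau e_0,\qquad\theta_t-\Pi_t^{a_t}\theta_{t-1}=0\quad(1\le t\le T),\qquad\theta_{T+1}-\overline W\theta_T=0 .$$
Its solution has $\theta_{T+1}=\tau\overline We_a$ and $\|\theta\|^2\le(T+10)\tau^2$. Its matrix $\mathcal T$ satisfies $\|\mathcal T\|\le4$. Every power of the nilpotent matrix $I-\mathcal T$ has norm at most $3$, so $\|\mathcal T^{-1}\|\le3(T+2)$.

Use the linear kernel on the unit ball of $\mathbb R^d$. Each equation, divided by $4$, is an example $(x,y)$ of mass $\nu$, and the remaining mass is at $(0,0)$. Then $\Sigma=\nu\mathcal T^\top\mathcal T/16$, and Lemma 1 applies. An output $\widehat\theta$ has excess risk at least $c\nu\|\widehat\theta_{T+1}-\tau\overline We_a\|^2$.

*The table.* Couple all instances by drawing once the equation indices of all examples, and all private randomness. A machine's data depend on $a_t$ only if it holds an equation of block $t$. By (9), the probability that some machine holds more than $k$ examples from blocks $1,\dots,T$ is at most
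$$m(n^*TJ\nu)^{k+1}\le N(TN^{-\eta})^{k+1}=o(1).$$
Condition on indices and private randomness for which this does not occur. They are independent of $W$.

Group the machines by the set $I\subseteq[T]$ of blocks that they meet. The sum of the messages of such a group depends only on $W$ and $(a_t)_{t\in I}$, with $|I|\le k$. So the server's observations for all $a$ are determined by a table of at most $2^Tq^k$ group elements. By (9), its entropy is at most $pJ$.

*Decoding.* Estimate column $a$ of $\sqrt p\,W$ by $\sqrt p\,\widehat\theta^{\,a}_{T+1}/\tau$, where $\widehat\theta^{\,a}$ is the output on instance $a$. Lemma 3, in dimension $pJ$ and with $s=1$, shows that the total expected truncated loss is at least $pJ/50$. By (F2), the event $W\ne\overline W$ contributes $o(pJ)$. Hence
$$\frac1J\sum_a\mathbb E\|\widehat\theta^{\,a}_{T+1}-\tau\overline We_a\|^2\ge\tau^2/100 .$$
After removing the conditioning, (4) shows that the worst-case risk is at least $c\nu\tau^2\ge c'\lambda_1^{2r}N^{-6\eta/\gamma}\ell^{-6}$. Take $\eta<\gamma\delta/6$.

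Finally, the optimal rate forces $\lambda_1\le\lambda_0N^{o(1)}$. Up to $N^{o(1)}$, this means that either $B\ge M_0^2$ or $B\ge\lambda_0^{-1-\gamma}/n^*=M_0\,m/m_0$. ∎
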